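\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{On the Sojourn Time of Peer-to-Peer Queuing Systems\\ Whose Jobs Become Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a file-sharing swarm every job is also a server, and it keeps serving for a seeding time after it is completed. The Qiu--Srikant formula, derived under exponential assumptions, predicts that the mean sojourn time in a large swarm is the positive part of the mean job size minus the mean seeding time. We study when this is true in steady state, for Poisson arrivals, unit upload rates, equal sharing and no download limit.

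We first prove the formula, with an explicit error bound, for every job size distribution and every geometrically infinitely divisible seeding time, such as a mixture of exponentials. Only finite means are needed. We then show that the formula is false in general, and we find a sharp threshold. Let job sizes be bounded, fix a bounded shape for the seeding time, and let its mean be below but close enough to the mean job size. If the squared coefficient of variation of the job size exceeds $4/\pi-1$, the formula holds in the large-swarm limit. If it is below $4/\pi-1$, as for a file of fixed size, and the seeding time is constant, then the mean sojourn time exceeds the formula by a constant factor in all sufficiently large swarms.
\end{abstract}

\section{Introduction}

In a classical queue the number of servers is a parameter. In a peer-to-peer (P2P) system it is a random process. Li, Chen, Lee and Li \cite{li2016} studied such queues when the servers come and go independently of the jobs. They showed that the load condition for stability remains sufficient for general job sizes, and they proposed bounds on the sojourn time for exponential job sizes.

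In file sharing the servers are not independent of the jobs. A peer uploads while it downloads, and afterwards it stays for some time as a seed. This feedback is what makes a swarm scale, and its standard description is the formula of Qiu and Srikant \cite{qs}. If peers upload at unit rate, upload capacity is the only constraint and no download is abandoned, the formula predicts the mean sojourn time
\begin{equation}\label{eq:qs}
T_{\rm QS}=\big(E[B]-E[L]\big)^+ ,
\end{equation}
where $B$ is the job size and $L$ is the seeding time. It is the equilibrium of a fluid model in which $B$ and $L$ are exponential. Real files have a fixed size, and seeding may be heavy-tailed or ended by a timer. Since \eqref{eq:qs} involves only means, one may expect that the exponential assumption can be dropped, as it could for stability in \cite{li2016}.

This paper shows that the expectation is right for a large class of systems and wrong in general. All results concern the steady state of the stochastic system, with Poisson arrivals and equal sharing.

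First, suppose that $L$ is geometrically infinitely divisible. This covers the exponential law and all its mixtures. Then \eqref{eq:qs} holds in large swarms for \emph{every} job size distribution with finite mean. The error bound is explicit and depends only on the load (Theorem~\ref{thm:general}).

Second, let $B$ and $L$ be bounded. Fix the shape of $L$, and let $E[L]$ be below $E[B]$ but close enough to it. This is the regime in which seeds supply most of the capacity. If the squared coefficient of variation of $B$ is above $4/\pi-1\approx0.273$, then \eqref{eq:qs} holds in large swarms. If it is below $4/\pi-1$ and $L$ is constant, then \eqref{eq:qs} underestimates the sojourn time by a constant factor (Theorem~\ref{thm:threshold}). In that case the queue is empty for a positive fraction of the time, although its mean length grows linearly with the arrival rate.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:stable} establishes stability and two identities. The two main theorems are proved in Sections~\ref{sec:length} and~\ref{sec:threshold}. Section~\ref{sec:concl} concludes.

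\section{Related Work}\label{sec:related}

Queues with arriving and departing servers were proposed as P2P models in \cite{li2009}. The bounds conjectured in \cite{li2016} were studied further by Zhang, Lee, Ye and Hu \cite{zhang}, again with exponential jobs and independent servers.

Models in which finished jobs become seeds go back to Yang and de Veciana \cite{yang} and to Qiu and Srikant \cite{qs}. Qiu and Sang \cite{qiusang} proved global stability of the exponential fluid model. The closest work is that of Ferragut and Paganini, who allowed general job sizes. They obtained insensitive stationary distributions when the seed population is fixed or varies slowly \cite{fp15}. They also proved local stability of a fluid model that tracks download progress \cite{fp16}, and global stability with a fixed seed population \cite{pf14}. We know of no earlier proof of \eqref{eq:qs} for general job sizes when the seeds are produced by the queue itself, and of no earlier counterexample in this model. The instability caused by a missing piece \cite{zhu} is a different effect: in our model every server can help every job.

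Several of our tools come from elsewhere. Lemma~\ref{lem:share} is a version, valid under feedback, of the quasi-stationary bound for a time-varying capacity \cite{dpr}. Lemma~\ref{lem:reduce} rests on the state space collapse of processor sharing \cite{gromoll}. It leads to a reflected delay equation of the type whose slowly oscillating periodic solutions were studied by Lipshutz and Williams \cite{lw}. The constant $\pi/2$ for the linear equation is classical \cite{wright}, and Bernard and Crauste \cite{bc} showed that a constant delay is the worst case for linear stability. We handle the reflection with a Popov multiplier \cite{popov}. The comparison of rare events in Section~\ref{sec:below} follows the idea of Freidlin and Wentzell \cite{fw}.

\section{Queuing Model for Peer-to-Peer Swarms}\label{sec:model}

The notation is collected in Table~\ref{tab:notation}. In the A/B/(C/E) scheme of \cite{li2009,li2016} the system may be written $M/G/(-/G)$, since the servers have no arrival process of their own. We make three assumptions.
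\begin{enumerate}
\item Peers arrive as a Poisson process of rate $\lambda$. Each brings an independent copy of a job size $B>0$ and of a seeding time $L\ge0$. The variables $B$ and $L$ are independent and have finite positive means.
\item A peer is a server of unit capacity from its arrival until $L$ time units after its job is completed.
\item Capacity is shared equally, so each job is served at rate $n_s(t)/n_c(t)$. Capacity is lost while $n_c(t)=0$.
\end{enumerate}

\begin{table}[!htp]
\caption{Notation}\label{tab:notation}\centering
\begin{tabular}{l|l}\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$\bar F(y)$ & $P(B>y)$ for $y\ge0$, and $0$ for $y<0$\\
$G(s)$ & $P(L\le s)$\\
$\rho_c=\lambda E[B]$ & offered load\\
$\rho_s=\lambda E[L]$ & mean number of seeds\\
$m=\rho_s/\rho_c$ & seeding ratio\\
$c_B^2$ & $\mathrm{Var}(B)/E[B]^2$\\ \hline
$n_c(t)$ & number of jobs\\
$n_s(t)$ & number of servers (jobs and seeds together)\\
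$X(t)$ & total remaining work\\
$T=E[n_c]/\lambda$ & mean sojourn time of a job in steady state\\ \hline
\end{tabular}
\end{table}

We choose the unit of time so that $E[B]=1$. Then $\rho_c=\lambda$, $E[L]=m$ and $T_{\rm QS}=(1-m)^+$. Also, $\bar F$ is a probability density.

\section{System Stability}\label{sec:stable}

Stability needs no load condition here, because every job brings a server.

\begin{theorem}[\textbf{Stability and lost capacity}]\label{thm:stable}
The system has a stationary version, and every version started with finitely many peers eventually coincides with it. In steady state, $n_s$ is stochastically dominated by a Poisson variable of mean $\rho_c+\rho_s$, we have $E[n_c]\le\rho_c$, and
\begin{equation}\label{eq:cons}
E[n_c]=\rho_c-\rho_s+\Delta,\qquad \Delta=E\big[n_s\one\{n_c=0\}\big].
\end{equation}
In particular $T\ge T_{\rm QS}$.
\end{theorem}

\begin{IEEEproof}
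Every job is served at rate at least one. So a job stays at most $B$ time units and a peer at most $B+L$. The system is therefore dominated by the $M/G/\infty$ queue with service times $B+L$. The stationary version of that queue is empty at arbitrarily early and arbitrarily late times. Starting the system at these times defines the stationary version, and the coupling and both bounds follow.

Work is completed at mean rate $\rho_c$, so $E[n_s]-\Delta=\rho_c$. Little's law for the seeds gives $E[n_s]=E[n_c]+\rho_s$.
\end{IEEEproof}

From now on the system is stationary and defined for all real $t$. By \eqref{eq:cons}, for $m<1$ the question is whether the lost capacity $\Delta$ is $o(\lambda)$. The next lemma shows that the number of servers follows the number of jobs with a delay.

\begin{lemma}[\textbf{Server process}]\label{lem:server}
Let $\bar n_c(t)=\int n_c(t-s)\,G(ds)$. Then
\begin{equation}\label{eq:server}
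n_s(t)=\rho_s+\bar n_c(t)+\xi(t),\qquad E[\xi(t)^2]=\rho_s .
\end{equation}
If $L\equiv m$, then $\xi(t)$ is the number of arrivals in $(t-m,t]$ minus $\lambda m$.
\end{lemma}

\begin{IEEEproof}
Let peer $j$ arrive at $t_j$ and complete its job at $d_j$. It contributes $\one\{t_j\le t\}-\one\{L_j\le t-d_j\}$ to $n_s(t)$, and $G(t-t_j)-G(t-d_j)$ to $\bar n_c(t)$. Hence
\[
\xi(t)=\Big(\sum_{t_j\le t}\big(1-G(t-t_j)\big)-\rho_s\Big)+\sum_{d_j\le t}\big(G(t-d_j)-\one\{L_j\le t-d_j\}\big).
\]
The first part is centered and has variance $\lambda\int_0^\infty(1-G)^2$. The value of $L_j$ affects neither the arrivals nor any completion up to time $d_j$. So the terms of the second sum are centered, orthogonal to each other, and orthogonal to the first part. Completions occur at rate $\lambda$, so this sum has variance $\lambda\int_0^\infty G(1-G)$. The two variances add up to $\rho_s$. If $L$ is constant, the second sum vanishes.
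\end{IEEEproof}

\section{Average Queue Length for General Job Sizes}\label{sec:length}

\begin{definition}[\textbf{Geometric infinite divisibility} \cite{kmm}]
The variable $L$ is geometrically infinitely divisible if, for every $p\in(0,1)$, there is a distribution $G_p$ on $[0,\infty)$ such that
\begin{equation}\label{eq:gid}
G=p\,G_p+(1-p)\,G_p*G .
\end{equation}
That is, $L$ is the sum of a geometric number, of mean $1/p$, of independent variables with law $G_p$.
\end{definition}

The exponential law has this property, and so does every mixture of exponential laws \cite{ps}. Examples are the Pareto tails $(1+s/s_0)^{-a}$, and the Weibull and gamma laws with shape parameter at most one.

\begin{theorem}[\textbf{Bounds on the queue length}]\label{thm:general}
Let $L$ be geometrically infinitely divisible. For every job size distribution with finite mean and every arrival rate,
\begin{equation}\label{eq:main1}
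(\rho_c-\rho_s)^+\le E[n_c]\le(\rho_c-\rho_s)^++(6\rho_c)^{2/3}.
\end{equation}
If $m<1$, the last term may be replaced by $6\sqrt{\rho_c/(m(1-m))}$.
\end{theorem}

Thus $0\le T-T_{\rm QS}\le 6^{2/3}\lambda^{-1/3}$, uniformly over all these systems. The proof compares $E[n_c]$ in two ways with
\[
\beta=\rho_c\,E[n_c/n_s],\qquad\text{where } 0/0=0 .
\]
The first comparison uses only equal sharing. The second uses only the law of the seeding time.

\begin{lemma}\label{lem:share}
For all distributions of $B$ and $L$, we have $E[n_c]\le\beta+\sqrt\beta$.
\end{lemma}

\begin{IEEEproof}
Fix $\eta\in(0,1)$ and $H>0$. Let $a(t)=n_c(t)/n_s(t)$ if $n_c(t)>0$, and $a(t)=\eta$ otherwise. Put $V(t)=\int_0^t ds/a(s)$. A job present throughout $[s,t]$ receives service $V(t)-V(s)$ in that interval. Define
\[
J(v)=\#\{j:\ 0<t_j\le H,\ V(t_j)\le v<V(t_j)+B_j\}.
\]
Let $\varphi(v)=a(V^{-1}(v))$ on $[0,V(H)]$, and $\varphi=0$ elsewhere. Write $n_c^\circ(t)$ for the number of jobs present at $t$ that arrived after time $0$. The substitution $v=V(t)$ gives
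\[
\int_0^H n_c^\circ\,dt=\int\varphi J\,dv,\qquad \int\varphi\,dv=H,\qquad \|\varphi\|_2^2=\int_0^H a\,dt .
\]

The process $V$ is continuous and adapted. So for fixed $v$, the count $J(v)$ is the integral of a predictable indicator against the marked Poisson arrival process. Its compensator is
\[
\lambda\int_0^H\bar F(v-V(s))\,ds=\lambda(\bar F*\varphi)(v).
\]
Let $M=J-\lambda\bar F*\varphi$. The isometry for Poisson integrals gives $E[M(v)^2]=\lambda E[(\bar F*\varphi)(v)]$, and hence $E\|M\|_2^2=\lambda H$.

Since $\bar F$ is a probability density, $\|\bar F*\varphi\|_2\le\|\varphi\|_2$. By the Cauchy--Schwarz inequality,
\[
E\int_0^H n_c^\circ\,dt\le\lambda E\|\varphi\|_2^2+E\big[\|\varphi\|_2\|M\|_2\big]\le H\big(\lambda E[a]+\sqrt{\lambda E[a]}\big).
\]
Finally, $E[n_c(t)-n_c^\circ(t)]\le\lambda\int_t^\infty\bar F\to0$. Divide by $H$, let $H\to\infty$, and then let $\eta\to0$.
\end{IEEEproof}

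\begin{lemma}\label{lem:churn}
Let $L$ be geometrically infinitely divisible, and put $n=E[n_c]$. Then
\[
\beta\le\frac{n\rho_c}{n+\rho_s}+\sqrt{\beta/m}.
\]
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:gid}, $\bar n_c(t)$ is the average of $\big(pn_c+(1-p)\bar n_c\big)(t-s)$ under $G_p(ds)$. Jensen's inequality and stationarity give
\[
E\log(\rho_s+\bar n_c)\ge E\log\big(\rho_s+\bar n_c+p(n_c-\bar n_c)\big).
\]
Subtract, divide by $p$, and let $p\to0$. The difference quotients are dominated by $(n_c+\bar n_c)/\rho_s$. We obtain
\[
E\frac{n_c}{\rho_s+\bar n_c}\le E\frac{\bar n_c}{\rho_s+\bar n_c}\le\frac{n}{\rho_s+n},
\]
where the second step is Jensen's inequality again. By \eqref{eq:server},
\[
\frac{n_c}{n_s}-\frac{n_c}{\rho_s+\bar n_c}\le\frac{n_c}{n_s}\cdot\frac{|\xi|}{\rho_s}.
\]
Since $n_c/n_s\le1$ and $E[\xi^2]=\rho_s$, the right side has mean at most $\sqrt{\beta/(\rho_c\rho_s)}$. Add the two estimates and multiply by $\rho_c$.
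\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
The lower bound is part of Theorem~\ref{thm:stable}. Put $q=n\rho_c/(n+\rho_s)$, which equals $n\rho_c/(\rho_c+\Delta)$ by \eqref{eq:cons}. The two lemmas give $\sqrt n\le\sqrt\beta+\frac12$ and $\sqrt\beta\le\sqrt q+m^{-1/2}$. Using $1-\sqrt{1-y}\ge y/2$, we get
\begin{equation}\label{eq:key}
\frac{\sqrt n\,\Delta}{\rho_c+\Delta}\le2(\sqrt n-\sqrt q)\le1+\frac2{\sqrt m}.
\end{equation}

Let $m\le1$. Since $n\le\rho_c$, we have $\Delta\le\rho_s\le\rho_c$, so \eqref{eq:key} gives $mn\Delta^2\le36\rho_c^2$. Now
\[
mn=(1-m)\rho_s+m\Delta\ge\max\{\Delta,\ m(1-m)\rho_c\},
\]
and both bounds on $\Delta$ follow.

Let $m>1$. Then $\Delta\ge n$, so $\Delta/(\rho_c+\Delta)\ge n/(2\rho_c)$. Hence \eqref{eq:key} gives $n^{3/2}\le6\rho_c$.
\end{IEEEproof}

\section{A Sharp Threshold for General Seeding Times}\label{sec:threshold}

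We now show that some condition on the seeding time is necessary. Fix the distributions of a bounded job size $B$ and a bounded shape $L_0\ge0$, both of mean one, and let $L=mL_0$.

\begin{theorem}[\textbf{Threshold for the Qiu--Srikant formula}]\label{thm:threshold}
\mbox{}
\begin{enumerate}
\item[(a)] Suppose $c_B^2>4/\pi-1$. There is $m_0<1$, depending on the laws of $B$ and $L_0$, such that for every $m\in(m_0,1)$,
\[
\lim_{\lambda\to\infty}T=1-m .
\]
\item[(b)] Suppose $c_B^2<4/\pi-1$ and $L_0\equiv1$. There are $m_0<1$ and $\theta>0$, depending on the law of $B$, such that for every $m\in(m_0,1)$,
\[
\liminf_{\lambda\to\infty}T\ge(1+\theta)(1-m),\qquad \liminf_{\lambda\to\infty}P(n_c=0)>0 .
\]
\end{enumerate}
\end{theorem}

Part (b) applies to a file of fixed size. With Theorem~\ref{thm:general}, it shows that such a swarm, if large, becomes strictly faster when the constant seeding time is replaced by an exponential one with the same mean.

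The mechanism is as follows. By Lemma~\ref{lem:server}, an extra job now means an extra server one seeding time later. Under equal sharing, a unit of remaining work corresponds to about
\[
\alpha=\frac{2}{E[B^2]}=\frac{2}{1+c_B^2}\le2
\]
jobs. So the workload is subject to a delayed negative feedback of gain $\alpha$. The two cases of the theorem are $\alpha<\pi/2$ and $\alpha>\pi/2$.

\subsection{Reduction to a delay equation}

Let $b\ge1$ bound both $B$ and $L_0$. Put $\eps=1-m$ and $N=\lambda\eps$. We always fix a small $\eps$ first and then let $\lambda\to\infty$. The letter $C$ denotes constants that depend only on $b$.

Let $A(s,t]$ and $\Lambda(s,t]$ be the number and the total size of the jobs arriving in $(s,t]$. Let $I(t)=\int_0^tn_s\one\{n_c=0\}\,dr$ be the lost capacity. By \eqref{eq:server},
\begin{equation}\label{eq:work}
X(t)-X(s)=\int_s^t(N-\bar n_c)\,dr+Z(t)-Z(s)+I(t)-I(s),
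\end{equation}
where $Z(t)-Z(s)=\Lambda(s,t]-\lambda(t-s)-\int_s^t\xi\,dr$.

Put $u=\alpha X/N-1$ and $Y=\alpha I/N$. For a function $f$, write $\tilde f(t)=\int f(t-s)\,P(L_0\in ds)$. Define the error $e$, up to an additive constant, by
\begin{equation}\label{eq:dde}
u(t)-u(s)=-\alpha\int_s^t\tilde u\,dr+Y(t)-Y(s)+e(t)-e(s).
\end{equation}
Here $u\ge-1$, and $Y$ is nondecreasing and increases only when $u=-1$. Any $u$ satisfying \eqref{eq:dde} with these side conditions will be called a \emph{solution}. It is \emph{exact} if $e$ is constant.

For an integer $i$ and $\delta\in(0,1]$, let $\cA_i(\delta)$ be the event that, for all $t\in[i,i+1]$,
\[
|A(i,t]-\lambda(t-i)|\le\delta N,\qquad|\Lambda(i,t]-\lambda(t-i)|\le\delta N,\qquad\int_i^{i+1}|\xi|\,dr\le\delta N .
\]
The law of large numbers and Lemma~\ref{lem:server} give $P(\cA_i(\delta))\to1$. If $L_0\equiv1$, then $\xi$ is an increment of the centered arrival process. Bernstein's maximal inequality then gives
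\begin{equation}\label{eq:bern}
P(\cA_i(\delta)^c)\le C\exp(-\delta^2\lambda\eps^2/C).
\end{equation}

\begin{lemma}[\textbf{Reduction}]\label{lem:reduce}
There are $R\ge1$ and $c_0>0$, depending only on $b$, with the following property. Let $\cG_i(\delta)$ be the event that $|u|\le R$ on $[i-b,i+1]$ and
\[
\big|e(t)-e(i)-\alpha(Z(t)-Z(i))/N\big|\le\delta\qquad(i\le t\le i+1).
\]
For every $\delta>0$ and every sufficiently small $\eps$, we have $P(\cG_i(\delta))\to1$. If $L_0\equiv1$, then moreover $P(\cG_i(\delta)^c)\le\exp(-c_0\lambda\eps^2)$ for large $\lambda$.
\end{lemma}

It will matter that $c_0$ does not depend on $\delta$.

\begin{IEEEproof}
Take $i=0$. Assume that $\cA_j(1)$ holds for $-H\le j\le1$, where $H$ is large and depends only on $b$ and $\eps$.

\emph{Step 1: a priori bounds.} We show that on $[-b-2,1]$,
\begin{equation}\label{eq:apriori}
X\le CN,\qquad n_c\le CN,\qquad|n_s/\lambda-1|\le C\sqrt\eps .
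\end{equation}
Each estimate below holds once an initial part of $[-H,2]$ has been discarded. The total length discarded is $O(1+\log(1/\eps))$, which determines $H$.

A peer stays at most $2b$ time units. So $n_s\le C_1\lambda$ for some $C_1=C_1(b)\ge1$, and $X\le bn_c\le C\lambda$. Apply \eqref{eq:work} from time $s$, or from the start of the busy period containing $t$ if that is later. This gives
\[
X(t)\le X(s)+C(1+t-s)N\qquad(s\le t).
\]
As $n_c\ge X/b$, it follows that $\bar n_c\ge X(t)/b-CN$ on $[t-1,t]$. If $X$ vanishes somewhere in this interval, then $X(t)\le CN$. Otherwise \eqref{eq:work} gives $X(t)\le X(t-1)-X(t)/b+CN$. In both cases
\[
X(t)\le\tfrac{b}{b+1}X(t-1)+CN .
\]
Iterating $O(\log(1/\eps))$ times gives $X\le CN$.

Next let $n_c(t)=k$, and put $s=k/(8C_1\lambda)\le1/8$. Unless $k\le CN$, we have $A(t-s,t]\le k/2$, so $n_c\ge k/2$ on $[t-s,t]$. Each job then receives at most $1/4$ units of service in this interval. Hence
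\[
X(t)\ge\Lambda(t-s,t]-\tfrac14A(t-s,t]\ge\frac{3k}{32C_1}-CN,
\]
and again $k\le CN$.

By \eqref{eq:server}, the integral of $|n_s-\lambda|$ over a unit interval is now at most $CN$. Also $n_s(t)\le n_s(s)+\lambda(t-s)+CN$ for $0\le t-s\le1$. Average this inequality over $s\in[t-\sqrt\eps,t]$, and then over $t\in[s,s+\sqrt\eps]$. This gives the two sides of the last bound in \eqref{eq:apriori}.

\emph{Step 2: the queue length is close to $\alpha X$.} Let $V$ have derivative $n_s/\max(n_c,1)$. Let $\varphi(v)$ be the value of $\lambda\max(n_c,1)/n_s$ at time $V^{-1}(v)$, so that $\lambda\,dt=\varphi\,dv$. For small $\eps$ and large $\lambda$, \eqref{eq:apriori} gives
\[
\varphi\le CN,\qquad|\varphi(V(t))-n_c(t)|\le C\sqrt\eps\,N .
\]
In particular there is $K=K(b)$ such that $V$ increases by at least $b$ in time $K\eps$. So no job stays longer than $K\eps$.

For $\gamma>0$, let $\mathcal B(\gamma)$ be the event that
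\[
\Big|\#\{j:\ t-K\eps<t_j\le t,\ B_j>h(t_j)\}-\lambda\int_{t-K\eps}^t\bar F(h(s))\,ds\Big|\le\gamma N
\]
for all $t\in[-b-1,1]$ and all nonincreasing functions $h\ge0$. We claim that
\begin{equation}\label{eq:cells}
P(\mathcal B(\gamma)^c)\le C_\gamma\,\eps^{-1}\exp(-c_\gamma\lambda\eps),
\end{equation}
with positive constants depending only on $b$ and $\gamma$.

To see this, generate each $B_j$ as the quantile of a uniform variable $U_j$. The points $(t_j,U_j)$ form a Poisson process of intensity $\lambda$ in a strip. Cut the strip into cells of size $(\eps/\ell)\times(1/\ell)$. Each cell has mean count $N/\ell^2$, and $O(\ell^2/\eps)$ cells are relevant. The region being counted lies above a monotone graph, so it meets at most $C\ell^2$ cells and its boundary meets at most $C\ell$. If all cell counts are within a factor $1\pm1/\ell$ of their mean, the discrepancy is therefore at most $CN/\ell$. Taking $\ell\ge C/\gamma$ and applying the Poisson tail bound proves \eqref{eq:cells}.

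On $\mathcal B(\gamma)$, take $h(s)=V(t)-V(s)+w$ and $v=V(t)$. The number of jobs with remaining work above $w$ is then within $\gamma N$ of $\int_0^b\varphi(v-y)\bar F(y+w)\,dy$. Setting $w=0$, and then integrating over $w\in[0,b]$, we get
\begin{equation}\label{eq:profile}
|n_c(t)-(\bar F*\varphi)(v)|\le\gamma N,\qquad
\Big|X(t)-\int_0^b\varphi(v-y)E[(B-y)^+]\,dy\Big|\le b\gamma N .
\end{equation}
For small $\eps$, the first bound implies $|\varphi-\bar F*\varphi|\le2\gamma N$.

Let $f_k$ be the $k$-fold convolution of the density $\bar F$, and put
\[
\omega_k=\sup_{0\le y\le b}\|f_k(\cdot+y)-f_k\|_1 .
\]
The density $\bar F$ is bounded and has finite variance. By the local limit theorem \cite[Ch.~XV]{feller} and Scheff\'e's lemma, the standardized $f_k$ converge in $L^1$ to the normal density. Hence $\omega_k\to0$.

If $(k+1)K\eps\le1$ and $t\in[-b,1]$, we may iterate the bound on $\varphi-\bar F*\varphi$ a total of $k$ times. This gives
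\[
|\varphi(v)-\varphi(v-y)|\le(4k\gamma+C\omega_k)N\qquad(0\le y\le b).
\]
Since $\int_0^bE[(B-y)^+]\,dy=1/\alpha$, \eqref{eq:profile} now yields
\[
|n_c/N-(1+u)|\le C(k\gamma+\omega_k)\qquad\text{on }[-b,1].
\]

\emph{Step 3: conclusion.} Insert the last bound into \eqref{eq:work}. Replacing the delay $mL_0$ by $L_0$ changes the integral of $u$ by at most $C\eps$, because $|u|\le C$. So the quantity in the definition of $\cG_0(\delta)$ is at most $C(k\gamma+\omega_k+\eps)$. Choose $k$, then $\gamma$, then $\eps$ to make this at most $\delta$.

We have used only $\mathcal B(\gamma)$ and $H+2$ of the events $\cA_j(1)$. Their probabilities tend to one. When $L_0\equiv1$, use \eqref{eq:bern} with $\delta=1$ together with \eqref{eq:cells}. If $\eps\le c_\gamma$, the exponent $c_\gamma\lambda\eps$ is at least $\lambda\eps^2$. The prefactors do not depend on $\lambda$, so the stated bound follows.
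\end{IEEEproof}

Call $u$ a \emph{$\delta$-solution} on an interval with integer endpoints if, for each unit interval $[i,i+1]$ in it, $|u|\le R$ on $[i-b,i+1]$ and $|e-e(i)|\le\delta$ on $[i,i+1]$. These conditions hold on $\cG_i(\delta/5)\cap\cA_i(\delta/5)$. We will use three properties.

\begin{enumerate}
\item[(P1)] For each $\delta\in(0,1]$ and all small $\eps$, the process $u$ is a $\delta$-solution on $[0,1]$ with probability tending to one. If $L_0\equiv1$, the failure probability is at most $\exp(-c(\delta)\lambda\eps^2)$ for large $\lambda$, where $c(\delta)\in(0,c_0]$ does not depend on $\eps$.
\item[(P2)] Let $L_0\equiv1$. A bounded history on $[-1,0]$ and an error $e-e(0)$ on $[0,\tau]$ determine a unique solution on $[0,\tau]$. It is Lipschitz in these data for the uniform norm, with a constant depending only on $\tau$.
\item[(P3)] If $u_k$ is a $(1/k)$-solution on $[-k,k]$, then along a subsequence $u_k$ and $Y_k-Y_k(0)$ converge locally uniformly. The limit is a bounded Lipschitz exact solution on $\mathbb R$.
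\end{enumerate}

Property (P1) follows from Lemma~\ref{lem:reduce} and the estimates for $\cA_i$. For the others, note that \eqref{eq:dde} makes $u$ the Skorokhod reflection at $-1$ of $u(s)-\alpha\int_s^\cdot\tilde u+e-e(s)$. The reflection map is $2$-Lipschitz, which gives (P2) one unit interval at a time. The oscillations of $u$ and $Y$ on an interval are at most that of the path being reflected. So (P3) follows from the Arzel\`a--Ascoli argument.

\subsection{Above the threshold}

\begin{lemma}\label{lem:liouville}
If $\alpha<\pi/2$, the only bounded Lipschitz exact solution on $\mathbb R$ is $u\equiv0$.
\end{lemma}

\begin{IEEEproof}
We first show that
\begin{equation}\label{eq:trig}
(1+\sin x)^2\le\tfrac8\pi(x+\cos x)\qquad(x\ge0).
\end{equation}
For $x\ge\pi/2$ the right side is at least $4$. Let $x=\pi/2-s$ with $0\le s\le\pi/2$. Convexity of $1-\cos$ on $[0,s]$ gives $s-\sin s\le\frac s2(1-\cos s)\le\frac\pi4(1-\cos s)$. So the right side of \eqref{eq:trig} is at least $2(1+\cos s)=2(1+\sin x)$, which proves it.

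By \eqref{eq:trig}, the quadratic $\frac2\pi\omega^2-(1+\sin x)\omega+x+\cos x$ is nonnegative. Put $x=\omega L_0$ with $\omega\ge0$, and take expectations. Since $E[L_0]=1$, the even function
\[
\Phi(\omega)=\omega^2+\alpha E[\cos\omega L_0-\omega\sin\omega L_0]
\]
satisfies $\Phi(\omega)\ge(1-2\alpha/\pi)\omega^2$. It is continuous and $\Phi(0)=\alpha$. Hence $\Phi(\omega)\ge c(1+\omega^2)$ for some $c>0$. By Plancherel's theorem, every real $f\in H^1(\mathbb R)$ satisfies
\begin{equation}\label{eq:popov}
\int(f'+\alpha\tilde f)(f+f')\,dt=\frac1{2\pi}\int\Phi\,|\hat f|^2\,d\omega\ge c\|f\|_{H^1}^2 .
\end{equation}

Now let $u$ be as in the lemma. Almost everywhere, $u'+\alpha\tilde u=Y'$ is nonnegative and vanishes unless $u=-1$. Also $u'=0$ almost everywhere on $\{u=-1\}$. Therefore
\[
(u'+\alpha\tilde u)(u+u')\le0\qquad\text{almost everywhere.}
\]
Take $f=wu$, where $w(t)=\exp(-\eta|t|)$ and $0<\eta\le1$. Since $L_0\le b$, both $\|f'-wu'\|_2$ and $\|\tilde f-w\tilde u\|_2$ are at most $C\eta\|f\|_2$. So the left side of \eqref{eq:popov} is at most $C\eta\|f\|_{H^1}^2$. For small $\eta$ this forces $f=0$.
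\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}(a)]
By (P3) and Lemma~\ref{lem:liouville}, there is $k$ such that every $(1/k)$-solution on $[-k,k]$ has $u(0)>-1/2$. By (P1), for all small $\eps$ we get $P(n_c=0)=P(u(0)=-1)\to0$. Theorem~\ref{thm:stable} gives, for $\lambda\ge1$,
\begin{equation}\label{eq:cs}
\Delta^2\le E[n_s^2]\,P(n_c=0)\le C\lambda^2P(n_c=0).
\end{equation}
Thus $\Delta=o(\lambda)$, and \eqref{eq:cons} gives $T\to1-m$.
\end{IEEEproof}

\subsection{Below the threshold}\label{sec:below}

Let $L_0\equiv1$ and $\pi/2<\alpha\le2$. Instability of the equilibrium $u=0$ is not enough by itself, because the stationary process could still spend most of its time nearby. We will show that large oscillations are much easier to start than to stop.

We use two classical facts about the linear equation $u'(t)=-\alpha u(t-1)$ with $\pi/2<\alpha<5\pi/2$ \cite{wright,hale}. First, $s+\alpha\exp(-s)$ has exactly two zeros in the closed right half-plane. They are simple and conjugate, and one of them, $\sigma$, has $\operatorname{Re}\sigma>0$ and $0<\operatorname{Im}\sigma<\pi$. Second, every solution has the form $\operatorname{Re}(z\exp(\sigma t))+o(1)$ as $t\to\infty$, where $z$ is twice the residue of its Laplace transform at $\sigma$.

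For $q>0$, say that $u$ has a \emph{$q$-crest} at time $t$ if $u\ge q$ throughout $[t-1,t]$, or $u\le-q$ throughout $[t-1,t]$.

\begin{lemma}[\textbf{Oscillations persist}]\label{lem:trap}
There is $p>0$ with the following property. For every $q>0$ there is $\tau(q)$ such that any exact solution on $[0,\infty)$, with $|u|\le R$ on $[-1,0]$ and a $q$-crest at $0$, has a $2p$-crest at some time in $[1,\tau(q)]$.
\end{lemma}

\begin{IEEEproof}
Almost everywhere on $[0,\infty)$ we have $u'\le\alpha$, and $u'(t)>0$ requires $u(t-1)<0$. Hence $|u|\le R+\alpha$, and $u$ is Lipschitz on $[0,\infty)$ with constant $R'=\alpha(R+\alpha)$. Let $\mathcal K$ be the compact set of $R'$-Lipschitz functions $\psi:[-1,0]\to[-1,0]$ with $\psi(0)=-1$.

\emph{The solution reaches $\mathcal K$.} Put
\[
\zeta(t)=u(t)-\alpha\int_{t-1}^t\exp\big(\sigma(t-1-r)\big)u(r)\,dr .
\]
While $Y$ is constant, $\zeta'=\sigma\zeta$. Moreover,
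\[
\operatorname{Im}\zeta(0)=\alpha\int_0^1\exp(-y\operatorname{Re}\sigma)\sin(y\operatorname{Im}\sigma)\,u(y-1)\,dy .
\]
The sine is positive, so $|\zeta(0)|$ is at least a fixed multiple of $q$. Since $\zeta$ is bounded, $Y$ must increase before a time that depends only on $q$, $\alpha$ and $R$.

The drift at time $t$ has the sign opposite to $u(t-1)$. Starting from the crest, induction shows that $u$ changes sign at each of its zeros and then moves monotonically away from zero for one time unit. So the zeros are more than one unit apart. The function $Y$ increases only where $u(t)=-1$ and $u(t-1)>0$. Such a time lies within one unit after a downward zero $t_1$, and then $u$ stays at $-1$ until $t_1+1$. The segment of $u$ on $[t_1,t_1+1]$, shifted to $[-1,0]$, belongs to $\mathcal K$.

\emph{Every history in $\mathcal K$ leads to a crest.} Restart time from such a history. If $u$ has no positive zero, it is negative on $[0,1]$. Otherwise let $t_1$ be its first positive zero. Then $u$ is nondecreasing on $[0,t_1+1]$, and $u(t_1+1)=\alpha\int_{t_1-1}^{t_1}|u|>0$. Let $t_2$ be the last zero before $t_1+1$. Since $u\le0$ up to $t_2$, it is nondecreasing up to $t_2+1$ and positive on $(t_2,t_2+1]$. By continuity it is positive on a closed interval of length one.

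In both cases there is a crest of some positive height at a time at least $1$. By (P2) and the compactness of $\mathcal K$, the height can be bounded below by some $2p>0$ and the time bounded above, uniformly over $\mathcal K$.
\end{IEEEproof}

By Lemma~\ref{lem:trap} and (P2), there are an integer $\tau_*\ge1$ and $\delta_0\in(0,1]$ such that
\begin{equation}\label{eq:persist}
\text{a $\delta_0$-solution with a $p$-crest at $t$ has another $p$-crest in $[t+1,t+\tau_*]$,}
\end{equation}
provided its interval of definition contains $[t,t+\tau_*]$. Let $c_*=c(\delta_0)$ be the constant from (P1).

\begin{lemma}[\textbf{The equilibrium is rarely visited}]\label{lem:rare}
There is $\delta_1>0$ such that, for all sufficiently small $\eps$, the event $Q=\{|u|\le\delta_1\text{ on }[-\tau_*,0]\}$ satisfies $P(Q)\to0$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a small push creates a crest.} Let $\chi=\one_{[0,1]}$. Let $g$ vanish on $[-1,0]$ and solve
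\[
g'(t)=-\alpha g(t-1)+\alpha(\chi-\chi*\chi)(t).
\]
The forcing vanishes for $t\ge2$. The Laplace transform of $g$ is
\[
\frac{\alpha\,\hat\chi(s)(1-\hat\chi(s))}{s+\alpha\exp(-s)},\qquad\hat\chi(s)=\frac{1-\exp(-s)}{s}.
\]
Since $0<|\hat\chi(\sigma)|<1$, the residue at $\sigma$ is not zero. The half-period $\pi/\operatorname{Im}\sigma$ exceeds one, so $g$ has a $1$-crest at some time $\tau_1\ge2$.

Choose $\kappa\in(0,1)$ with $\kappa^2\le c_*/4$ and $\kappa\max_{[0,\tau_1]}|g|<1$. Consider the solution of \eqref{eq:dde} with zero history and error
\[
e_\kappa(t)=\kappa\alpha\int_0^t(\chi-\chi*\chi)\,dr .
\]
It equals $\kappa g$ up to time $\tau_1$, and it is exact from then on. By Lemma~\ref{lem:trap} it has a $2p$-crest before some integer time $\tau_2$. By (P2) there is $\delta_1\in(0,p)$ such that every solution with
\begin{equation}\label{eq:near}
|u|\le\delta_1\ \text{ on }[-1,0],\qquad|e-e(0)-e_\kappa|\le\delta_1\ \text{ on }[0,\tau_2]
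\end{equation}
has a $p$-crest at some time in $[0,\tau_2]$. None of these constants depends on $\eps$.

\emph{Step 2: the probability of the push.} For $\delta>0$, let $D$ be the event that both $A(0,t]$ and $\Lambda(0,t]$ are within $\delta N$ of $\lambda t+\kappa N\min(t,1)$ for all $t\in[0,\tau_2]$. On $\cA_{-1}(\delta)\cap D$, the last statement of Lemma~\ref{lem:server} gives
\[
|\xi/N-\kappa\,\chi*\chi|\le3\delta+\eps\qquad\text{on }[0,\tau_2].
\]
If in addition $\cG_i(\delta)$ holds for $0\le i<\tau_2$, then $|e-e(0)-e_\kappa|\le C\tau_2(\delta+\eps)$ on $[0,\tau_2]$. Fix $\delta$ so small that this is at most $\delta_1$ for all small $\eps$.

Let $P'$ be the law under which the arrival rate on $(0,1]$ is $\lambda+\kappa N$. Then $P'(D)\to1$ and $E[(dP'/dP)^2]=\exp(\kappa^2\lambda\eps^2)$. By the Cauchy--Schwarz inequality, for large $\lambda$,
\begin{equation}\label{eq:push}
P(D)\ge\tfrac12\exp(-c_*\lambda\eps^2/4).
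\end{equation}

\emph{Step 3: comparison with the duration of an oscillation.} Put $H=\lceil\exp(c_*\lambda\eps^2/2)\rceil$. Let $\mathcal E$ be the event that $Q$, $\cA_{-1}(\delta)$, $D$ and $\cG_0(\delta),\dots,\cG_{\tau_2-1}(\delta)$ all hold and that $u$ is a $\delta_0$-solution on $[0,H]$. The event $D$ is independent of the past at time $0$. So Lemma~\ref{lem:reduce}, (P1) and $c_*\le c_0$ give
\[
P(\mathcal E)\ge P\big(Q\cap\cA_{-1}(\delta)\big)P(D)-(\tau_2+H)\exp(-c_*\lambda\eps^2).
\]

On $\mathcal E$ the conditions \eqref{eq:near} hold, so there is a $p$-crest by time $\tau_2$. By \eqref{eq:persist}, there is then a $p$-crest in $[t-\tau_*,t]$ for every $t\in[\tau_2,H-\tau_*]$. Since $\delta_1<p$, the shift of $Q$ to any such time $t$ fails. Hence the shifts of $\mathcal E$ by the multiples of $\tau_2$ in $[0,H-\tau_*]$ are pairwise disjoint. By stationarity,
\[
P(\mathcal E)\le\frac{\tau_2}{H-\tau_*}.
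\]
Combining the two bounds with \eqref{eq:push} gives $P(Q\cap\cA_{-1}(\delta))=O(\exp(-c_*\lambda\eps^2/4))$. Finally, $P(\cA_{-1}(\delta))\to1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}(b)]
The linear equation has no nonzero bounded solution on $\mathbb R$. Indeed, the Fourier transform of such a solution is supported on the real zeros of $i\omega+\alpha\exp(-i\omega)$, and there are none. By (P3) there is therefore an integer $k\ge\tau_*$ such that every $(1/k)$-solution on $[-k,k]$ with $Y(k)-Y(-k)\le1/k$ satisfies $|u|\le\delta_1$ on $[-\tau_*,0]$. This $k$ does not depend on $\eps$.

By (P1) and Lemma~\ref{lem:rare}, for all small $\eps$,
\[
P\big(Y(k)-Y(-k)>1/k\big)\to1 .
\]
On the other hand $E[Y(k)-Y(-k)]=2k\alpha\Delta/N$. Since $\alpha\le2$, we get $\liminf\Delta/N\ge\theta$ with $\theta=1/(4k^2)$. By \eqref{eq:cons}, $T=(1-m)(1+\Delta/N)$, which gives the first claim. The second follows from \eqref{eq:cs}.
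\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We studied the P2P queue in which every job is a server and then a seed, under Poisson arrivals, equal sharing and no download limit.

For geometrically infinitely divisible seeding times, the Qiu--Srikant formula holds in large swarms for all job size distributions with finite mean. The error in the mean queue length is at most $(6\rho_c)^{2/3}$.

For bounded distributions and a seeding ratio just below one, the threshold is $c_B^2=4/\pi-1$. Above it, the formula holds for each shape of the seeding time. Below it, a constant seeding time makes a large swarm lose a positive fraction of its capacity, and the formula fails.

The constants $m_0$ and $\theta$ come from compactness and are not explicit. We have not treated the borderline value of $c_B^2$, or general seeding times at ratios far from one. Download limits and partial upload efficiency also remain to be studied.

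\end{document}
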